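\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\title{The query complexity of tolerantly testing sparse Hamiltonians,\\ with and without coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
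\maketitle

\begin{abstract}
We study the task of deciding, from queries to $e^{-iHt}$ with $t\ge0$, whether an $n$-qubit Hamiltonian $H$ is $\eps_1$-close to or $\eps_2$-far from having $s$ Pauli terms. Write $\Delta=\eps_2-\eps_1$ and $\gamma=\eps_2^2-\eps_1^2$. We prove the following.
\begin{enumerate}
\item \textbf{Testing without quantum memory}: $\tO(s/\Delta^2)$ queries suffice with no ancillas and a measurement after every query. For such incoherent testers, Arunachalam, Dutt and Escudero Guti\'errez obtained $\tO(s^{14}/\gamma^{18})$ without ancillas and $O(s^6/\gamma^6)$ with them.
\item \textbf{Testing with coherent queries}: $\tO(\sqrt s/\Delta+1/\gamma)$ queries suffice, without inverse or controlled evolution. Kale and Kallaugher recently obtained $\tO(s/(\eps_2\Delta^3))$.
\item \textbf{Lower bounds}: A tester that stays coherent for at most $D$ queries at a time needs
\[
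\Omega\Big(\frac{s}{D\Delta^2\log s}+\frac{\sqrt s}{\Delta}+\frac1\gamma\Big)
\]
queries, for $s$ above a constant, $\eps_2$ below a constant, and large $n$.
\end{enumerate}
Each tester is therefore optimal in its model, jointly in $s$, $\eps_1$ and $\eps_2$, up to polylogarithmic factors. The same holds for total evolution time.
\end{abstract}

\section{Introduction}
Fast methods for characterizing a quantum device usually presuppose that its Hamiltonian has few terms. Expand an $n$-qubit Hamiltonian in the Pauli basis as
\[
H=\sum_{x\in\{0,1\}^{2n}}\lambda_x\sigma_x,\qquad \sigma_{(a,b)}=i^{a\cdot b}X^aZ^b,
\]
and call it \emph{$s$-sparse} if at most $s$ coefficients are nonzero. A real device is at best approximately sparse, so a useful test of this assumption has to be tolerant.

Following the work of Bluhm, Caro and Oufkir on locality~\cite{BCO}, Arunachalam, Dutt and Escudero Guti\'errez~\cite{ADE} showed that sparsity can be tested tolerantly with a number of queries independent of $n$. Their testers measure after each query, and one of them needs no ancillas. Sinha and Tong~\cite{SiT} and Kale and Kallaugher~\cite{KK} lowered the cost by using ancillas and many queries in a single circuit. These bounds are all at least linear in $s$, while the lower bounds of~\cite{ELZ,ACC,KK} do not grow with $s$. We ask:
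\begin{quote}\centering
\emph{How many queries does tolerant sparsity testing take,\\ and how much do memory and coherence help?}
\end{quote}

\subsection{Problem statement}
A \emph{query} applies $U(t)=e^{-iHt}$ for a chosen $t\ge0$. An \emph{experiment} prepares
\[
V_q(U(t_q)\otimes I)\cdots V_1(U(t_1)\otimes I)V_0|0\rangle
\]
for known unitaries $V_j$, and measures all qubits. A tester draws a random seed and runs finitely many experiments, each chosen from the earlier outcomes. It has \emph{depth} $D$ if every experiment makes at most $D$ queries. Depth one is the \emph{incoherent} model of~\cite{ADE}, and unrestricted depth is the \emph{coherent} model. A tester has \emph{no quantum memory} if it uses no ancillas. The number of queries and the total evolution time are counted in the worst case.

Distances are taken in the norm $\|A\|_2=(2^{-n}\Tr A^\dagger A)^{1/2}$, which is the Euclidean norm of the Pauli coefficients.

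\begin{problem}[Tolerant sparsity testing]\label{prob}
Let $s\ge1$ and $0\le\eps_1<\eps_2\le1$. Let $H$ be traceless with operator norm at most $1$. Its distance to the $s$-sparse Hamiltonians is either at most $\eps_1$ or greater than $\eps_2$. Decide which, with success probability at least $2/3$.
\end{problem}

Throughout, $\Delta=\eps_2-\eps_1$ and $\gamma=\eps_2^2-\eps_1^2=\Theta(\eps_2\Delta)$. The notation $\tO$ hides polylogarithmic factors in $s$ and the inverse accuracy. In our bounds it hides no dependence on $n$.

\subsection{Summary of results}
We determine the complexity of Problem~\ref{prob} in both models, up to polylogarithmic factors. Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[ht]\centering\small
\begin{tabular}{lllll}\toprule
Access&Memory&Reference&Queries&Evolution time\\\midrule
Incoherent&yes&\cite{ADE}&$s^6/\gamma^6$&$s^5/\gamma^5$\\
&no&\cite{ADE}&$s^{14}/\gamma^{18}$&$s^{13}/\gamma^{17}$\\
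&no&Theorem~\ref{thm:inc}&$s/\Delta^2$&$s/\Delta^2$\\
&yes&Theorem~\ref{thm:low} (lower bound)&$s/\Delta^2$&$s/\Delta^2$\\\midrule
Coherent&yes&\cite{SiT}, for $\eps_1=0$&--&$s^{3/2}/\eps_2+s/\eps_2^2$\\
&yes&\cite{KK}&$s/(\eps_2\Delta^3)$&$s/\Delta^2$\\
&yes&\cite{KK} (lower bound)&--&$1/\gamma$\\
&yes&Theorem~\ref{thm:coh}&$\sqrt s/\Delta+1/\gamma$&$\sqrt s/\Delta+1/\gamma$\\
&yes&Theorem~\ref{thm:low} (lower bound)&$\sqrt s/\Delta+1/\gamma$&$\sqrt s/\Delta+1/\gamma$\\\bottomrule
\end{tabular}
\caption{Bounds for Problem~\ref{prob}, omitting polylogarithmic factors.}\label{tab}
\end{table}

We add three remarks.
\begin{enumerate}
\item[$(i)$] In the model of~\cite{ADE}, quantum memory saves at most a polylogarithmic factor. The polynomial gap between the two testers of that paper is not inherent.
\item[$(ii)$] Coherence can save a quadratic factor, but only if it lasts. Reaching $\tO(\sqrt s/\Delta)$ queries requires depth $\widetilde\Omega(\sqrt s/\Delta)$.
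\item[$(iii)$] We count queries and evolution time only. We do not bound gate complexity, and the coherent tester uses many more than $n$ ancillas.
\end{enumerate}

\subsection{Results}
\paragraph{Testing without quantum memory.} Our first tester works in the weakest model of the table, yet makes fewer queries than the earlier tolerant testers, up to logarithms.

\begin{result}
Problem~\ref{prob} can be solved with $\tO(s/\Delta^2)$ incoherent queries and no quantum memory.
\end{result}

This is Theorem~\ref{thm:inc}. As in~\cite{SiT}, we learn a sparse candidate and then measure its distance to $H$. We measure that distance with an echo experiment whose variance shrinks with the distance itself. The candidate may have large operator norm, so we run the echo against its projection onto the unit ball and correct by one linear functional. Recovering time derivatives by interpolation is a known technique~\cite{Caro,KK}. Zhou and Gong~\cite{ZG} already learn coefficients to accuracy $\eta$ in time $\tO(1/\eta^2)$ without control, and we claim no novelty for the learning step.

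\paragraph{Testing with coherent queries.}

\begin{result}
Problem~\ref{prob} can be solved with $\tO(\sqrt s/\Delta+1/\gamma)$ coherent queries, all of the same duration $\Theta(1/\log(2/\Delta))$.
\end{result}

This is Theorem~\ref{thm:coh}. We approximate the squared distance to sparsity by a rational function of the coefficients. That function is the second-order energy shift of a gapped system, which we call a probe. To resolve the shift to accuracy $\gamma$, we run $b=\tO(1/\gamma)$ probes in parallel for a short time. The expensive parts of their Hamiltonians add like independent random variables. After subtracting an independent sample of the sum, their joint cost grows only as $\sqrt b$.

Several ingredients come from earlier work. Shin and Tong~\cite{ShT} read information about $H$ from an isolated eigenvalue by extrapolation. Kallaugher and Liang~\cite{KL} compress $H$ onto a set of Bell states. Parallel phase accumulation is used for amplitude estimation in~\cite{OWY}, and a square-root saving for many expectation values appears in~\cite{Hug}. Our passage from continuous evolution to discrete queries uses the transducers of~\cite{BJY}, with Cayley steps as in~\cite{CGWZ}.

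\paragraph{Lower bounds.}

\begin{result}
Every tester of depth $D$ needs $\Omega\big(s/(D\Delta^2\log s)+\sqrt s/\Delta+1/\gamma\big)$ queries, and as much evolution time.
\end{result}

Theorem~\ref{thm:low} gives the range of parameters. We extend the acceptance probability to complex parameters of $H$. It grows at most exponentially away from the real axis, and much more slowly when the depth is small. A slowly growing function cannot distinguish samples from a grid from samples from a shifted grid. This is a variant of moment matching~\cite{LNS,WY}. For evolution time, the term $1/\gamma$ is due to~\cite{KK}, building on~\cite{ELZ}; see also~\cite{ACC}. We extend it to the number of queries.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \textbf{Intermediate depth.} We match the lower bound at depth one and at unrestricted depth. What is the complexity in between?
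\item \textbf{Coherence without ancillas.} Can the coherent bound be attained on the $n$ system qubits alone?
\item \textbf{Logarithms and gates.} We have not optimized the logarithmic factors or sought efficient circuits.
\end{enumerate}

\section{Preliminaries}
\subsection{Notation}
Let $\tau=2^{-n}\Tr$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Let $\X$ be the set of nonzero strings in $\{0,1\}^{2n}$, and put $\sigma(g)=\sum_xg_x\sigma_x$ for $g\in\R^\X$. We may assume $s\le|\X|$.

Let $\tail_s(\lambda)$ be the norm of $\lambda$ after deleting $s$ entries of largest modulus. It is the distance from $\sigma(\lambda)$ to the $s$-sparse Hamiltonians, so it is $1$-Lipschitz in $\lambda$. Finally, $\Phi$ is the state of $n$ EPR pairs, and $n$-qubit operators act on its first half. The vectors $\sigma_x\Phi$ are orthonormal, and $\langle\sigma_x\Phi,A\Phi\rangle=\tau(\sigma_xA)$.

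\subsection{Necessary subroutines}
\begin{fact}[Phase estimation~\cite{CEMM}]\label{fact:pe}
Let $\psi$ be an eigenvector of a Hermitian $M$ with a known bound on $\|M\|$. Its eigenvalue can be estimated to error $1$, with probability $1-\delta$, by applying $\sum_t|t\rangle\langle t|\otimes e^{-iMt}$ once to a clock and $\psi$. Here $t$ ranges over a sufficiently fine grid in $[0,O(1/\delta)]$.
\end{fact}

\begin{fact}[Clifford shadows~\cite{HKP}]\label{fact:sh}
A uniformly random stabilizer state $\psi$ satisfies
\[
\E\,\langle\psi|A|\psi\rangle\langle\psi|B|\psi\rangle=\frac{\Tr A\Tr B+\Tr AB}{2^n(2^n+1)}.
\]
If $\phi$ is the outcome of measuring $\rho$ in a uniformly random Clifford basis and $O$ is traceless and Hermitian, then $(2^n+1)\langle\phi|O|\phi\rangle$ has mean $\Tr O\rho$ and second moment at most $3\Tr O^2$.
\end{fact}

\begin{lemma}[Numerical differentiation]\label{lem:diff}
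Let $d\ge2$ and $h>0$.
\begin{enumerate}
\item[(a)] There are real weights $w_j=-w_{-j}$, for $1\le|j|\le d$, with $|w_j|\le1/h$, such that
\[
\Big\|f'(0)-\sum_jw_jf(jh)\Big\|\le2dB4^{-d}/h
\]
for every vector-valued $f$ that is analytic with norm at most $B$ on $|z|\le2dh$.
\item[(b)] There are nodes $t_0,\dots,t_d\in[0,1]$ and, for $i=1,2$, real weights with $\sum_j|w^{(i)}_j|\le W:=4d^4(d+1)$, such that every smooth $f:[0,1]\to\C$ satisfies
\[
\Big|f^{(i)}(0)-\sum_jw^{(i)}_jf(t_j)\Big|\le W\sup|f^{(d+1)}|/(d+1)!.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Interpolation at $0,\pm h,\dots,\pm dh$ gives $w_j=\frac{(-1)^{j-1}(d!)^2}{jh(d-j)!(d+j)!}$, which is exact up to degree $2d$. The rest of the Taylor series has norm at most $B4^{-d}$ at each node.

(b) Choose nodes maximizing the modulus of the Vandermonde determinant. The Lagrange polynomials $L_j$ are then bounded by $1$ on $[0,1]$. By Markov's inequality for polynomials, $w_j^{(i)}=L_j^{(i)}(0)$ has modulus at most $(2d^2)^i$. Now apply Taylor's theorem.
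\end{proof}

\subsection{A concentration inequality}
The next lemma is the Ahlswede--Winter argument~\cite{AW}. Working with the normalized trace makes it independent of $n$.

\begin{lemma}\label{lem:conc}
Let $g_1,g_2,\ldots\in\R^\X$ be finitely many independent random vectors, each with at most one nonzero entry. Suppose $\|g_i\|\le u$, $\sum_i\E\|g_i\|^2\le u^2$ and $\sum_i\E g_i=0$. Then $S=\sigma(\sum_ig_i)$ satisfies $\E\,\tau\big((|S|-T)_+^2\big)\le21u^2e^{-T/(2u)}$ for all $T\ge0$.
\end{lemma}
\begin{proof}
Put $S_i=\sigma(g_i-\E g_i)/(2u)$. Then $\|S_i\|\le1$, so $\E e^{\pm S_i}\preceq I+\E S_i^2\preceq(1+\E\|g_i\|^2/(4u^2))I$. Removing one summand at a time by the Golden--Thompson inequality gives $\E\,\tau(e^{\pm S/(2u)})\le e^{1/4}$. Finally, $(|x|-T)_+^2\le8u^2e^{(|x|-T)/(2u)}$.
\end{proof}

\section{Technical results}
\subsection{A structural lemma for the distance to sparsity}
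Fix $\lambda\in\R^\X$ with $\|\lambda\|\le1$. For an integer $m\ge2$ and $\theta>0$, define
\[
f_m(y)=1-\frac1{1+y+\dots+y^{m-1}}=\frac{y-y^m}{1-y^m},\qquad F_m(\theta)=\sum_x\theta f_m(\lambda_x^2/\theta).
\]

\begin{lemma}\label{lem:struct}
\begin{enumerate}
\item[(a)] $F_m$ is concave, $0\le F_m'(\theta)\le1/\theta$, and $F_m(\theta)-s\theta\le\tail_s(\lambda)^2$.
\item[(b)] Suppose $\tail_s(\lambda)\le\eps\le1$ and $0<\xi\le\eps^2/2$. Then there is $\theta\in[\xi/s,2/s]$ with $F_m(\theta)-s\theta\ge\tail_s(\lambda)^2-2\xi$ for every
\[
m\ge m(\theta):=1+\big\lceil4\ln(1/\xi)\min(s\theta,\eps^2)/\xi\big\rceil .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P(y)=\sum_{j<m}y^j$, and let $j\in\{0,\dots,m-1\}$ have probability $y^j/P(y)$. Concavity of $f_m$ amounts to $PP''\le2(P')^2$, that is, $\E\binom j2\le(\E j)^2$. Given $j\ge a$, the variable $j-a$ is distributed as $j$ given $j\le m-1-a$. Hence $\Pr[j\ge a+b]\le\Pr[j\ge a]\Pr[j\ge b]$, and summing over $a,b\ge1$ proves concavity.

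Since $f_m(0)=0$ and $f_m'(0)=1$, we get $f_m(y)\le\min(y,1)$. So $F_m(\theta)\le s\theta+\tail_s(\lambda)^2$. Each summand of $F_m$ is the perspective of a concave function. Thus $F_m$ is concave on $(0,\infty)$ with values in $[0,1]$, which bounds $F_m'$.

(b) Let $\theta^*$ be the $s$th largest $\lambda_x^2$, and put $R=\tail_s(\lambda)^2$. Then $R+s\theta^*\le1$. In both cases below, $y^*=\theta^*/\theta$.

If $s\theta^*\le\eps^2$, take $\theta=\theta^*+\xi/s$. Then $s\theta\le2\eps^2$ and $y^*=1-\xi/(s\theta)$, so $(y^*)^{m-1}\le\xi$. Hence $f_m(y)\ge(1-\xi)\min(y,y^*)$ for all $y\geq0$. This gives $F_m(\theta)\ge(1-\xi)(R+s\theta^*)\ge R+s\theta-2\xi$.

Otherwise take $\theta=(1-w)\theta^*$ with $w=\xi/(2\eps^2)$. Then $s\theta\ge\eps^2/2\ge\xi$, so $m-1\ge\ln(1/\xi)/w$ and $f_m(y^*)\ge1-(1-w)^{m-1}\ge1-\xi$. Concavity and monotonicity give $f_m(y)\ge(1-\xi)\min((1-w)y,1)$. Therefore $F_m(\theta)\ge(1-\xi)((1-w)R+s\theta)\ge R+s\theta-2\xi$.
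\end{proof}

\subsection{Continuous evolution from discrete queries}
Let $Y_+,Y_-$ be unknown $n$-qubit Hamiltonians. A \emph{drive} on a finite-dimensional workspace is a Hamiltonian
\[
A+\Lambda_+(Y_+)+\Lambda_-(Y_-),
\]
where $A$ is a known Hermitian matrix and $\Lambda_\pm$ are known completely positive maps. Its \emph{rate} is $\|\Lambda_+(I)+\Lambda_-(I)\|$. Sums of drives are drives, with subadditive rate. Controlling a drive on a projector does not increase its rate. A \emph{pulse} is the evolution under a piecewise continuous time-dependent drive, and its \emph{cost} is the time integral of the rate.

\begin{lemma}\label{lem:pulse}
Let $d\ge2$ and $\alpha=16d^2$. There are traceless $Y_\pm$, depending on $H$ and on one initial random choice, such that:
\begin{enumerate}
\item[(a)] $\|Y_+\|+\|Y_-\|\le1$ and $\|\alpha(Y_+-Y_-)-H\|_2\le\alpha4^{-d}$;
\item[(b)] a coherent algorithm can apply any pulse of cost $C$, up to a global phase and error $\delta$, with $O(d(1+C)/\delta^2)$ queries of duration $1/(4d)$.
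\end{enumerate}
\end{lemma}
\begin{proof}
Keep an extra register that starts maximally mixed, and view it as a random eigenvector of $H$, with eigenvalue $E_0$. Controlled swaps direct each query either to a target or to this register. Up to a global phase, this is a controlled query to $H'=H-E_0I$ (a standard device, see~\cite{TW}). Note that $\|H'\|\le2$.

(a) Put $h=1/(8d)$ and $Y_j=\tan(jhH')$ for $1\le j\le d$, so that $\|Y_j\|\le1/2$. Lemma~\ref{lem:diff}(a), applied to $\tan(zH')$, gives $\|H'-\sum_{j\geq1}2w_jY_j\|\le\alpha4^{-d}$. The numbers $\pi_j=2|w_j|/\alpha$ sum to at most $1$. Set
\[
Y_\pm=\sum_{j\ge1:\ \pm w_j>0}\pi_j\big(Y_j-\tau(Y_j)I\big).
\]
Taking traceless parts proves (a).

(b) For a drive of rate $\varrho$, define $\Lambda_j(Y)=\pi_j[\Lambda_\pm(Y)+\tau(Y)(\varrho I-\Lambda_\pm(I))]$, using the sign of $w_j$. These maps are completely positive, and $\sum_j\Lambda_j(I)\preceq\varrho I$. Up to a multiple of the identity, the drive equals $A+\sum_j\Lambda_j(Y_j)$. By Stinespring's theorem this is
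\[
M=A+B^\dagger YB,\qquad Y=\bigoplus_jY_j\otimes I,\qquad\|B\|^2\le\varrho,
\]
with $B$ known. The unitary $\mathcal U=(I-iY)(I+iY)^{-1}=\bigoplus_je^{-2ijhH'}\otimes I$ takes $d$ controlled queries of duration $2h$.

Approximate the pulse by a product of steps $(I-i\mu M)(I+i\mu M)^{-1}$, each covering time $2\mu$. The error tends to $0$ with $\mu$, uniformly in $H$. Fix one step. For arbitrary vectors $p,y$, put $q=\mu Ap+\sqrt\mu B^\dagger y$. The map
\[
(p+iq)\oplus(\sqrt\mu Bp-iy)\ \longmapsto\ (p-iq)\oplus(\sqrt\mu Bp+iy)
\]
preserves norms, because $\operatorname{Im}\langle p,q\rangle=\operatorname{Im}\langle\sqrt\mu Bp,y\rangle$. It therefore extends to a known unitary. Given a state $\psi$, take $p=(I+i\mu M)^{-1}\psi$ and $y=\sqrt\mu YBp$. The unitary then maps $\psi\oplus\mathcal Uw$ to $\psi'\oplus w$. Here $\psi'$ is the result of the step, and $w=\sqrt\mu(I+iY)Bp$ satisfies $\|w\|^2\le2\mu\varrho$.

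Give each step its own direct summand for $w$. Let $\mathcal S$ apply $\mathcal U$ to all these summands at once, followed by the known unitaries in order. Then $\mathcal S$ uses $d$ queries, and $\mathcal S(\psi\oplus\mathbf w)=\psi_{\rm out}\oplus\mathbf w$ with $\|\mathbf w\|^2\le C+1$ for small $\mu$.

Finally, prepare $Q^{-1/2}\sum_{i=1}^Q|i\rangle\psi$. For $i=1,\dots,Q$, apply $\mathcal S$ to the $i$th component together with one shared copy of the extra summands. If those summands initially held $\mathbf w/\sqrt Q$, they would end unchanged and every component would be transformed exactly. Starting them at $0$ causes error at most $2\sqrt{(C+1)/Q}$.
\end{proof}

\subsection{The probe Hamiltonian}\label{sec:probe}
Here and in Section~\ref{sec:coh}, $\lambda$ denotes the coefficient vector of $Y_+-Y_-$, so $\|\lambda\|\le1$. Fix $m$, $\theta$ and a number
\[
V\ge m\sum_x\min(\lambda_x^2/\theta,1).
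\]
For $1\le l<m$, put $\varphi_l=\pi l/m$ and $\eta_l=\sqrt\theta\sin\varphi_l$. A \emph{probe} is a register with state space $\C\Omega\oplus(\C^\X\otimes\C^{m-1}\otimes\C^2)$. Define
\[
K=0\oplus\bigoplus_{x,l}K_{x,l},\qquad K_{x,l}=Z+\frac{\lambda_x-\sqrt\theta\cos\varphi_l}{\eta_l}X .
\]
On $\Omega^\perp$, $K$ is invertible with $\|K^{-1}\|\le1$.

Let $\chi=(m-1)^{-1/2}\sum_l|l,0\rangle$. Define isometries by $B_\pm\Omega=\pm\Phi\otimes\chi$ and $B_\pm|x,l,c\rangle=\sigma_x\Phi\otimes|l,c\rangle$. Then
\[
L=B_+^\dagger Y_+B_++B_-^\dagger Y_-B_-=\begin{pmatrix}0&v^\dagger\\v&J\end{pmatrix},\qquad v=\lambda\otimes\chi,
\]
is a drive of rate $2$. We have $\|L\|\le1$, and $J$ preserves the index $l$. The probe Hamiltonian is $M_\kappa=K+\kappa L$.

Assign the \emph{tag} $g=\pm e_x/\eta_l\in\R^\X$ to the basis vector $|x,l,\pm\rangle$, and the tag $0$ to $\Omega$. Then $K$ is a known matrix plus the diagonal matrix with entries $\langle g,\lambda\rangle$. Tags have norm at most $g_{\max}:=m/\sqrt\theta$. If $\psi_l$ is the part of $\psi$ with index $l$, the second moment of the measured tag is
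\[
\|\psi\|_*^2:=\sum_l\|\psi_l\|^2/\eta_l^2 .
\]

Let $\kappa$ be real with $|\kappa|\le1/4$. By Weyl's inequality, $M_\kappa$ has a simple eigenvalue $E(\kappa)$ with $|E(\kappa)|\le|\kappa|$, and all other eigenvalues have modulus at least $3/4$. Let $\psi_\kappa$ be the corresponding unit eigenvector and $\bar g(\kappa)$ its mean tag.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item[(a)] $E$ and $\bar g$ extend analytically to $|\kappa|\le1/4$, where $|E|\le1/2$ and $\|\bar g\|\le2g_{\max}$. Their Taylor series begin
\[
E(\kappa)=-\frac{mF_m(\theta)}{2(m-1)}\kappa^2+\cdots,\qquad\bar g(\kappa)=\bar g_2\kappa^2+\cdots,\qquad\|\bar g_2\|=O(\log m).
\]
\item[(b)] For real $\kappa$ and $t$, $\|\psi_\kappa\|_*\le\sqrt V$ and $\|e^{-iM_\kappa t}\Omega\|_*\le(2+|t|)\sqrt V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_x=\lambda_x/\sqrt\theta$ and $q_l(u)=1-2u\cos\varphi_l+u^2\ge\max(1,u^2)\sin^2\varphi_l$. Since $K_{x,l}^2$ is scalar,
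\begin{equation}\label{eq:lor}
\langle0|K_{x,l}^{-1}|0\rangle=\|K_{x,l}^{-1}|0\rangle\|^2=\sin^2\varphi_l/q_l(u_x).
\end{equation}

(a) For complex $|\kappa|\le1/4$, the resolvent of $M_\kappa$ has norm at most $4$ on the circle $|z|=1/2$. The Riesz projector for this circle is thus analytic, of rank one, and of trace norm at most $2$. This gives the extensions and their bounds. Perturbation theory gives $\psi_\kappa=\Omega-\kappa K^{-1}v+O(\kappa^2)$ and $E=-\kappa^2\langle v,K^{-1}v\rangle+O(\kappa^3)$.

For $|u|<1$ we have $\sin\varphi_l/q_l(u)=\sum_{j\ge1}u^{j-1}\sin j\varphi_l$. Also, $\frac2m\sum_l\sin\varphi_l\sin j\varphi_l$ equals $\pm1$ if $j\equiv\pm1\pmod{2m}$, and $0$ otherwise. Hence, as rational functions,
\[
\frac2m\sum_l\frac{\sin^2\varphi_l}{q_l(u)}=\frac{1-u^{2m-2}}{1-u^{2m}}=\frac{f_m(u^2)}{u^2}.
\]
With \eqref{eq:lor}, this gives $\langle v,K^{-1}v\rangle=mF_m(\theta)/(2(m-1))$. Since $\Omega$ has tag $0$, the series of $\bar g$ starts at order two, and
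\[
|(\bar g_2)_x|\le\frac{\lambda_x^2}{m-1}\sum_l\frac{\sin^2\varphi_l}{\eta_lq_l(u_x)}\le\frac{|\lambda_x|}{m-1}\sum_l\frac1{\sin\varphi_l}=O(|\lambda_x|\log m).
\]

(b) By \eqref{eq:lor} and $\sum_l\sin^{-2}\varphi_l=(m^2-1)/3$,
\[
\|K^{-1}v\|_*^2=\frac1{m-1}\sum_{x,l}\frac{u_x^2}{q_l(u_x)}\le V .
\]
Write $\psi_0=\langle\Omega,\psi\rangle$, and let $K_l,J_l$ be the blocks with index $l$. For the eigenvector, $\psi_l=-\kappa\psi_0(K_l+\kappa J_l-E)^{-1}v_l$. Since $\|\kappa J_l-E\|\le1/2$, we get $\|\psi_l\|\le\|K_l^{-1}v_l\|$.

For $\psi(t)=e^{-iM_\kappa t}\Omega$, put $\rho_l=\kappa(K_l+\kappa J_l)^{-1}v_l$, so that $\|\rho_l\|\le\|K_l^{-1}v_l\|$. The vector $y=\psi_l+\psi_0\rho_l$ satisfies $\dot y=-i(K_l+\kappa J_l)y+\dot\psi_0\rho_l$, and $|\dot\psi_0|\le\|M_\kappa\Omega\|\le1$. Hence $\|y(t)\|\le(1+|t|)\|\rho_l\|$, and so $\|\psi_l(t)\|\le(2+|t|)\|K_l^{-1}v_l\|$.
\end{proof}

\subsection{Subroutines without quantum memory}
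We return to $H=\sum_x\lambda_x\sigma_x$ as in Problem~\ref{prob}.

\begin{lemma}\label{lem:nomem}
Let $0<\eta<1/2$. Each task below can be done with probability $0.99$, without ancillas, by incoherent queries of duration at most $1$.
\begin{enumerate}
\item[(a)] With $\tO(1/\eta^2)$ queries, list $\tO(1/\eta^4)$ strings in $\X$, including every $x$ with $|\lambda_x|\ge\eta$.
\item[(b)] Given Hermitian $A_1,\dots,A_N$ with $\|A_i\|_2\le1$, estimate every $\tau(HA_i)$ to error $\eta$ with $\tO(\log(2N)/\eta^2)$ queries.
\item[(c)] Given a traceless Hermitian $G$ with $\|G\|\le1$, estimate $\|H-G\|_2$ to error $2\eta$ with $\tO(1/\eta^2)$ queries.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the nodes of Lemma~\ref{lem:diff}(b), with $d=O(\log(1/\eta))$ such that $W4^{d+1}/(d+1)!\le\eta^2$. Put $\nu=2^n/(2^n+1)\ge2/3$.

(a) Let $\widehat U_x(t)=\tau(\sigma_xU(t))$. Its derivatives are bounded by $1$, and $\widehat U_x'(0)=-i\lambda_x$. So if $|\lambda_x|\ge\eta$, then $|\widehat U_x(t_j)|\ge\eta/(2W)$ at some node.

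Apply $U(t_j)$ to a random computational basis state and measure in the same basis. The XOR of input and output equals $a$ with probability $\sum_b|\widehat U_{(a,b)}(t_j)|^2$. In the Hadamard basis it equals $b$ with probability $\sum_a|\widehat U_{(a,b)}(t_j)|^2$. At most $1/\eta^2$ strings have $|\lambda_x|\ge\eta$. Therefore $O(W^2\eta^{-2}\log(1/\eta))$ repetitions per node and basis reveal both halves of each of them. List all nonzero pairs of observed halves.

(b) Fix $A=A_i$. Let $\rho$ be a random pure stabilizer state and put $O=-i[A,\rho]$. Then $\Tr O=0$ and $\E\Tr O^2\le2$. The function $f(t)=\E\Tr(OU(t)\rho U(t)^\dagger)$ satisfies $|f^{(d+1)}|\le2^{d+2}$. By Fact~\ref{fact:sh},
\[
f'(0)=2\,\E\big[\operatorname{Re}\Tr(AH\rho)-\Tr(A\rho)\Tr(H\rho)\big]=2\nu\,\tau(HA).
\]
A random Clifford measurement of $U(t_j)\rho U(t_j)^\dagger$ gives an unbiased estimate of $f(t_j)$ with second moment at most $6$. The same data serve every $A_i$. Median of means estimates all these values to error $\eta/(2W)$, using $O(W^2\eta^{-2}\log(dN))$ queries per node. Lemma~\ref{lem:diff}(b) then gives $f'(0)$ to error $\eta$.

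(c) Let $r=\|H-G\|_2$ and $R_t=e^{iGt}U(t)$. Apply $U(t)$ to a random stabilizer state $\psi$, and measure in a basis containing $e^{-iGt}\psi$. By Fact~\ref{fact:sh}, a different outcome occurs with probability
\[
q(t)=\nu(1-|\tau(R_t)|^2)=\nu\|R_t-\tau(R_t)I\|_2^2\le\|R_t-I\|_2^2\le t^2r^2 .
\]
Moreover $q''(0)=2\nu r^2$ and $|q^{(d+1)}|\le4^{d+1}$. Take $\lceil100W^2/\eta^2\rceil$ samples per node, and let $\widehat q_j$ be the observed frequencies. Then $Z=\sum_jw_j^{(2)}\widehat q_j/(2\nu)$ estimates $r^2$ with bias at most $\eta^2$ and variance at most $r^2\eta^2/100$. With probability $0.99$ we have $|Z-r^2|\le r\eta+\eta^2$. Treating $r\ge\eta$ and $r<\eta$ separately gives $|\sqrt{\max(Z,0)}-r|\le2\eta$.
\end{proof}

\section{Testing with coherent queries}\label{sec:coh}
We keep the notation of Section~\ref{sec:probe}. Given an accuracy $0<\xi<1$, fix an integer
\[
r\ge C_0\log(2+m+V+g_{\max}+1/\xi),
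\]
where $C_0$ is a large absolute constant, and put $b=\lceil10^3r^5/\xi\rceil$. Call an error \emph{negligible} if it is at most $\poly(r,b,V,g_{\max})e^{-\Omega(r)}$. By the choice of $C_0$, such errors are $O(r^{-2})$.

\subsection{Running many probes at once}
Fix a real $\kappa$ with $0<|\kappa|\le1/(8r)$. Consider $O(b)$ probes evolving under
\begin{equation}\label{eq:many}
\sgn(\kappa)\Big(\sum_i\Pi_i(t)\otimes M_\kappa^{(i)}-\langle g^*(t),\lambda\rangle I\Big).
\end{equation}
Here $g^*(t)$ is a known \emph{reference} vector. Each $\Pi_i(t)$ is $0$, $I$, or $|1\rangle\langle1|$ on a control qubit of probe $i$. A probe that is switched off has tag $0$.

Apart from known terms and the drives $|\kappa|L$, the Hamiltonian \eqref{eq:many} is diagonal in the tag basis. Its entries are $\tau((Y_+-Y_-)S)$, where $S=\sgn(\kappa)\sigma(g-g^*(t))$ and $g$ is the sum of the tags. Let $S_T$ be $S$ with its eigenvalues clipped to $[-T,T]$. Since $Y_\pm$ are traceless,
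\[
\tau\big((Y_+-Y_-)S_T\big)=\tau\big(Y_+(TI+S_T)\big)+\tau\big(Y_-(TI-S_T)\big),
\]
and both functionals on the right are positive. So clipping turns \eqref{eq:many} into a drive of rate $O(b+T)$.

Call a procedure \emph{ideal} if it uses the unclipped Hamiltonians. By Duhamel's formula and Cauchy--Schwarz, clipping one pulse changes the state by at most
\begin{equation}\label{eq:duh}
\int\Big(\E\,\tau\big((|S|-T)_+^2\big)\Big)^{1/2}dt
\end{equation}
on average. The expectation is over the classical history and a measurement of the tags at time $t$ of the ideal procedure. These errors add over the pulses, as one sees from the hybrids in which an initial segment of the pulses is ideal.

We take $u=C_1(r\sqrt{bV}+g_{\max})$ for a large constant $C_1$, and $T=ru$. For pulses of duration $\poly(r)$, \eqref{eq:duh} is then negligible whenever $g-g^*(t)$ is a sum satisfying the hypotheses of Lemma~\ref{lem:conc}.

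\begin{lemma}\label{lem:prep}
We can prepare $2b$ copies of $\psi_\kappa$, with negligible error in trace distance, using $\poly(r)$ pulses of total cost $\poly(r)(b+\sqrt{bV}+g_{\max})$.
\end{lemma}
\begin{proof}
\textbf{Filtering one probe.} Start from $\Omega$ and perform $r$ rounds, each with its own time axis. In a round, draw $a$ from the exponential distribution of mean $1$ and take a control qubit in state $|+\rangle$. Apply the controlled Hamiltonian $\sgn(\kappa)M_\kappa$ during $[-a,0]$. Measure the control in the basis $|\pm\rangle$, and discard the probe on outcome $-$.

An eigenvector with eigenvalue $\omega$ survives a round with probability
\[
\E\cos^2(\omega a/2)=\tfrac12+\tfrac1{2(1+\omega^2)} .
\]
Since $\|M_\kappa\Omega\|\le|\kappa|$, we have $|\langle\psi_\kappa,\Omega\rangle|^2\ge1-4\kappa^2$. So a probe survives all rounds with probability at least $(1-4\kappa^2)(1-\kappa^2/2)^r\ge0.9$. The surviving weight orthogonal to $\psi_\kappa$ is at most $0.9^r$.

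Filter $B_0\in[4b,8b)$ probes independently, where $B_0$ is a power of two. Up to negligible error, at least $2b$ survive and all survivors are in state $\psi_\kappa$. Each round is one pulse on $[-r,0]$. We abort in the negligible event that some $a$ exceeds $r$.

\textbf{Distribution of the tags.} Let $g_i(t)$ be the tag of one probe, if measured at time $t\le0$ of round $i$. Discarded probes have tag $0$. By memorylessness of the exponential distribution, $g_i(t)$ is distributed as $g_i(0)$ with probability $e^t$, and is $0$ otherwise. In particular $\E g_i(t)=e^t\E g_i(0)$.

Given the durations $a_1,\dots,a_i$, the unnormalized active branch is $2^{-1/2}$ times a convex combination of vectors $e^{-iM_\kappa t'}\Omega$ with $|t'|\le\sum_j a_j$. Lemma~\ref{lem:probe}(b) gives $\E\|g_i(t)\|^2=O(r^2V)$.

\textbf{Choosing the references.} For $B=1,2,4,\dots,B_0/2$ in turn, and for each $i\le r$, run $B$ fresh probes up to time $0$ of round $i$. Measure their total tag $g^*_{i,B}$. A run with one probe uses reference $0$ and is never clipped. A run with $2B$ probes uses reference $2e^tg^*_{i,B}$ at time $t$ of round $i$. This includes the final run with $B_0$ probes.

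In the ideal procedure, references affect only global phases. The current tags are therefore independent of each other and of the tags in the reference, and the two means cancel. So Lemma~\ref{lem:conc} applies with our $u$. There are $O(r^2\log b)$ pulses, each of cost $O(r(b+T))$.
\end{proof}

\subsection{Estimating the energy shift}
Take the weights $w_j$ of Lemma~\ref{lem:diff}(a) with $d=r$ and $h=1/(8r^2)$. Put $\kappa_j=jh$ and $c_j=w_j/\kappa_j$, so that $|c_j|\le64r^4$.

\begin{algo}[Estimating $F_m(\theta)$]\label{alg:F}\leavevmode
\begin{enumerate}
\item For each $1\le|j|\le r$, prepare $2b$ copies of $\psi_{\kappa_j}$. Measure the total tag $g_j^*$ of $b$ of them.
\item On the other $b$ copies, run phase estimation for \eqref{eq:many} with every $\Pi_i=I$ and reference $g_j^*$. Obtain an estimate $Z_j$ of $bE(\kappa_j)-\langle g_j^*,\lambda\rangle$ to error $1$.
\item Put $g^\circ=\sum_jc_jg_j^*$. Abort if $\|g^\circ\|>r^7(b+\sqrt{bV})$. Otherwise obtain an estimate $Z_0$ of $\langle g^\circ,\lambda\rangle$ to error $2$.
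\item Output $-\frac{2(m-1)}{mb}\big(Z_0+\sum_{j\neq0}c_jZ_j\big)$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:F}
With probability $1-O(1/r)$, Algorithm~\ref{alg:F} outputs $F_m(\theta)$ to error $\xi$. It uses $\poly(r)$ pulses of total cost $\poly(r)\big(1/\xi+\sqrt{V/\xi}+m/\sqrt\theta\big)$.
\end{proposition}
\begin{proof}
Apply Fact~\ref{fact:pe} with $\delta=r^{-2}$. During the ideal Step 2, the probes stay in the state $\psi_{\kappa_j}^{\otimes b}$. Their total tag is then an independent copy of $g_j^*$. By Lemmas~\ref{lem:conc} and~\ref{lem:probe}(b), clipping has negligible effect.

Apply Lemma~\ref{lem:diff}(a) to $E(\kappa)/\kappa$ and to $\bar g(\kappa)/\kappa$. By Lemma~\ref{lem:probe}(a),
\[
\Big|\sum_jc_jE(\kappa_j)+\frac{mF_m(\theta)}{2(m-1)}\Big|\le32r^34^{-r},\qquad
\Big\|\sum_jc_j\bar g(\kappa_j)\Big\|\le\|\bar g_2\|+128r^3g_{\max}4^{-r}=O(r).
\]
Thus the means of the references, which may be large individually, mostly cancel in $g^\circ$. We get $\E\|g^\circ\|^2=O(r^2b^2+r^9bV)$, so Step 3 aborts with probability $O(1/r)$.

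To carry out Step 3, split $\sigma(g^\circ)=S_+-S_-$ into positive and negative parts. Consider the one-qubit drive
\[
|1\rangle\langle1|\,\tau(Y_+S_++Y_-S_-)+|0\rangle\langle0|\,\tau(Y_+S_-+Y_-S_+).
\]
Its rate is $\tau(S_++S_-)\le\|g^\circ\|$, and its eigenvalues differ by $\langle g^\circ,\lambda\rangle$. Estimate both by Fact~\ref{fact:pe}.

The references cancel in Step 4. The remaining error is at most $2(2+128r^5)/b+64r^34^{-r}\le\xi$. The total cost is $\poly(r)(b+\sqrt{bV}+g_{\max})$.
\end{proof}

\subsection{Testing sparse Hamiltonians}
\begin{algo}[Estimating $\tail_s(\lambda)^2$, given $\tail_s(\lambda)\le\eps$ and $\xi\le\eps^2/2$]\label{alg:tail}\leavevmode
\begin{enumerate}
\item Cover $[\xi/s,2/s]$ by $O(\log(1/\xi))$ intervals $[\theta_0,2\theta_0]$ with $\theta_0\in[\xi/s,2/s]$. On each, fix $m=m(2\theta_0)$.
\item On each interval, run a ternary search for the maximum of $F_m(\theta)-s\theta$, until the remaining length is at most $\xi\theta_0$. Evaluate with Algorithm~\ref{alg:F}, using $V=m(s+\eps^2/\theta)$.
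\item Evaluate once in each final interval, and output the largest of these values.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:coh}
Problem~\ref{prob} has a coherent tester that makes $\tO(\sqrt s/\Delta+1/\gamma)$ queries, all of one duration $\Theta(1/\log(2/\Delta))$.
\end{theorem}
\begin{proof}
\textbf{Correctness of Algorithm~\ref{alg:tail}.} The value of $V$ is valid because $\tail_s(\lambda)\le\eps$. Suppose all evaluations have error at most $\xi$. A search step compares the two trisection points and discards the outer third next to the smaller estimate. By concavity, this lowers the maximum by at most $2\xi$. The derivative is at most $2/\theta_0$ in modulus, so the function varies by at most $2\xi$ on the final interval. By Lemma~\ref{lem:struct}, the output is within $O(\xi\log(1/\xi))$ of $\tail_s(\lambda)^2$.

\textbf{Cost of Algorithm~\ref{alg:tail}.} At every evaluation, $m=\tO(\min(s\theta,\eps^2)/\xi)$. Hence
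\[
V=\frac{m(s\theta+\eps^2)}\theta=\tO(s\eps^2/\xi),\qquad\frac m{\sqrt\theta}=\tO(\eps\sqrt s/\xi).
\]
After shrinking $\xi$ by a logarithmic factor, accuracy $\xi$ therefore costs $\tO((1+\eps\sqrt s)/\xi)$.

\textbf{The tester.} Apply Lemma~\ref{lem:pulse} with $d=\Theta(\log(2/\Delta))$ such that $\alpha4^{-d}\le\Delta/4$. It suffices to distinguish
\[
\tail_s(\lambda)\le\tilde\eps_1:=(\eps_1+\Delta/4)/\alpha\quad\text{from}\quad\tail_s(\lambda)\ge\tilde\eps_2:=(\eps_2-\Delta/4)/\alpha .
\]
Here $\tilde\gamma:=\tilde\eps_2^2-\tilde\eps_1^2=\gamma/(2\alpha^2)$.

Start with $\eps=1$. While $\eps>3\tilde\eps_2$, estimate $\tail_s(\lambda)^2$ to error $\eps^2/16$. If the estimate exceeds $3\eps^2/16$, then $\tail_s(\lambda)>\tilde\eps_2$, and we answer ``far''. Otherwise $\tail_s(\lambda)\le\eps/2$, and we halve $\eps$. When the loop ends, estimate $\tail_s(\lambda)^2$ to error $\tilde\gamma/3$ and compare with $(\tilde\eps_1^2+\tilde\eps_2^2)/2$.

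\textbf{Complexity.} The total cost is $\tO((1+\eps_2\sqrt s)/\gamma)=\tO(\sqrt s/\Delta+1/\gamma)$. Algorithm~\ref{alg:F} is called $O(\log^3(2/\gamma))$ times, so a polylogarithmic $r$ makes all calls succeed with probability $0.9$. There are polylogarithmically many pulses. We may thus implement each by Lemma~\ref{lem:pulse}(b) with an inverse polylogarithmic $\delta$, adding at most $0.1$ to the error probability. Deferring measurements and padding with dummy queries makes the tester a single experiment.
\end{proof}

\section{Testing without quantum memory}
\begin{algo}[Incoherent sparsity tester]\label{alg:inc}
Put $\eta=\Delta/(20\sqrt s)$.
\begin{enumerate}
\item Obtain the list of Lemma~\ref{lem:nomem}(a). Estimate the listed coefficients by Lemma~\ref{lem:nomem}(b), and estimate all others as $0$.
\item Keep $s$ estimates of largest modulus, forming a Hamiltonian $\widehat H$.
\item Let $G$ be the point nearest to $\widehat H$ in $\|\cdot\|_2$ among traceless Hermitian matrices with $\|G\|\le1$. Put $\rho=\|G-\widehat H\|_2$ and $A=(G-\widehat H)/\rho$, with $A=0$ if $\rho=0$.
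\item By Lemma~\ref{lem:nomem}(c) and (b), obtain estimates $\hat r$ of $r=\|H-G\|_2$ and $\hat\ell$ of $\ell=\tau((H-G)A)$. Replace negative estimates by $0$.
\item Answer ``close'' if and only if $(\hat r^2+2\rho\hat\ell+\rho^2)^{1/2}\le(\eps_1+\eps_2)/2$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:inc}
Algorithm~\ref{alg:inc} solves Problem~\ref{prob} without ancillas, using $\tO(s/\Delta^2)$ incoherent queries of duration at most $1$.
\end{theorem}
\begin{proof}
\textbf{Correctness.} All four subroutine calls succeed with probability at least $0.96$. In that case, every coefficient of $H=\sigma(\lambda)$ is estimated to error $\eta$. Let $S$ be the chosen set of $s$ strings, and let $S^*$ index $s$ largest true coefficients. Match $S^*\setminus S$ with $S\setminus S^*$. Each matched pair $(x,x')$ satisfies $|\lambda_x|\le|\lambda_{x'}|+2\eta$. So the coefficients outside $S$ have norm at most $\tail_s(\lambda)+2\eta\sqrt s$, and
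\[
\tail_s(\lambda)\le\|H-\widehat H\|_2\le\tail_s(\lambda)+3\eta\sqrt s .
\]
We have $\|H-\widehat H\|_2=(r^2+2\rho\ell+\rho^2)^{1/2}$. Since $G$ is the projection of $\widehat H$ onto a convex set containing $H$, we have $\ell\ge0$. For $r,\ell\ge0$, the square root is $1$-Lipschitz in each of $r$ and $\ell$. The quantity in Step 5 is thus within $3\eta+3\eta\sqrt s<\Delta/2$ of $\tail_s(\lambda)$.

\textbf{Complexity.} The list has size $\poly(1/\eta)$, so each call makes $\tO(1/\eta^2)=\tO(s/\Delta^2)$ queries.
\end{proof}

\section{Lower bounds for testing}
Give a query of duration $t$ the \emph{weight} $\min(1,t)$. Total weight is at most the number of queries, and at most the total evolution time. In this section, $C$ is the largest total weight of any run of the tester. The estimates below are proved for a fixed random seed, and they survive averaging over the seed.

\begin{theorem}\label{thm:low}
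There are absolute constants $s_0,c>0$ with the following property. Let $s\ge s_0$ and $0\le\eps_1<\eps_2\le c$, and let $n$ be sufficiently large in terms of $s$ and $\gamma$. Every tester of depth $D\ge1$ for Problem~\ref{prob}, with any number of ancillas, has
\[
C=\Omega\Big(\frac s{D\Delta^2\log s}+\frac{\sqrt s}\Delta+\frac1\gamma\Big).
\]
\end{theorem}

\subsection{The dependence on sparsity and depth}
Let $\Gamma_0,\dots,\Gamma_N$ be pairwise anticommuting Pauli strings, which exist for $N\le2n$. For $z\in\R^N$, put
\[
H(z)=\Gamma_0\exp\Big(\sum_iz_i\Gamma_0\Gamma_i\Big)=\cos\|z\|\;\Gamma_0+\sinc\|z\|\sum_iz_i\Gamma_i ,
\]
where $\sinc x=(\sin x)/x$. This is a traceless reflection, so $U(t)=\cos t\,I-i\sin t\,H(z)$. If $\|z\|\le1/2$, then $\Gamma_0$ has the largest coefficient, and the distance to $s$-sparsity is
\begin{equation}\label{eq:dist}
\sinc\|z\|\cdot\tail_{s-1}(z).
\end{equation}
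Let $p(z)$ be the acceptance probability of the tester on $H(z)$. It extends analytically to complex $z$.

\begin{lemma}\label{lem:grow}
For real $z$, every coordinate $j$ and real $|y|\le1$,
\[
|p(z+iye_j)|\le\exp\big(\min\{4C|y|,\ e^8CDy^2\}\big).
\]
\end{lemma}
\begin{proof}
Consider one experiment, of weight $q\le D$. Let $\psi(w)$ be its final vector at the parameter $z+we_j$, for $w\in\C$. For real $z$, the exponent in $H(z)$ is anti-Hermitian. The Dyson series therefore gives $\|H(z+we_j)-H(z)\|\le e^{|w|}-1\le2|w|$ for $|w|\le1$. Since $|\sin t|\le\min(1,t)$,
\[
\|\psi(w)-\psi(0)\|\le e^{2q|w|}-1 .
\]
The outcome probabilities extend as $p_o(w)=\langle\psi(\bar w)|o\rangle\langle o|\psi(w)\rangle$. Hence
\[
\sum_o|p_o(iy)|\le\|\psi(iy)\|\,\|\psi(-iy)\|\le e^{4q|y|}.
\]
If $|y|\ge1/D$, this is at most $\exp(e^8qDy^2)$.

For smaller $y$, note that $\chi(y)=\langle\psi(i\bar y),\psi(iy)\rangle$ is analytic in $y$. The function $\chi(y)\chi(-y)-1$ is even and vanishes at $0$. On the disc $|y|\le1/D$, it is bounded by $e^{8q/D}-1\le e^8q/D$. By the Schwarz lemma, it is bounded there by $e^8qD|y|^2$. For real $y$ we have $\chi(y)=\|\psi(iy)\|^2$, so again $\sum_o|p_o(iy)|\le\exp(e^8qDy^2)$.

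The function $p$ is a sum, over accepting transcripts, of products of such $p_o$. Induction from the leaves of the tester's decision tree finishes the proof.
\end{proof}

Define the entire function
\[
\phi(w)=\frac{4\cos^2(\pi w/2)}{\pi^2(1-w^2)^2}.
\]
Let $\mu_0$ give mass $\phi(x)$ to each $x\in\mathbb Z$, and let $\mu_1$ give mass $\phi(x)$ to each $x\in\mathbb Z+\frac12$.

\begin{lemma}\label{lem:grid}
$\mu_0$ and $\mu_1$ are symmetric probability measures with finite variance, and
\[
\mu_0(\{0\})=\frac4{\pi^2},\qquad\E_{\mu_0}|X|=\frac12+\frac2{\pi^2}<0.703,\qquad\E_{\mu_1}|X|=\frac8{\pi^2}>0.81 .
\]
If $P$ is analytic with $|P|\le B$ on the strip $|\operatorname{Im}w|\le Y$, where $Y\ge1$, then $|\E_{\mu_0}P-\E_{\mu_1}P|=O(Be^{-\pi Y})$.
\end{lemma}
\begin{proof}
The difference of the two sums is the sum of the residues of $2\pi\phi(w)P(w)/\sin(2\pi w)$. On the lines $w=x\pm iY$, we have $|\phi(w)|\le e^{\pi Y}/(x^4+4)$ and $|\sin2\pi w|\ge\sinh2\pi Y$. Integrate over rectangles whose vertical sides go to infinity midway between poles. This gives the last claim.

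Taking $P=1$ and $Y\to\infty$ shows that the two measures have equal mass. That mass is $\frac2{\pi^2}\sum_{x\in\mathbb Z+1/2}(1-x^2)^{-2}=1$, by partial fractions. The first absolute moments follow from $\phi(\pm1)=1/4$ and the telescoping identity $4x/(x^2-1)^2=(x-1)^{-2}-(x+1)^{-2}$.
\end{proof}

\begin{lemma}\label{lem:inst}
There are $N\le2s$, a real $z_0$ and $0<\eta=O(\Delta/\sqrt s)$ with the following property. Draw $X_1,\dots,X_N$ independently from $\mu_0$, or independently from $\mu_1$, and put $z_i=z_0+\eta X_i$. With probability $0.99$, $H(z)$ is $\eps_1$-close to $s$-sparse under one of the measures, and $\eps_2$-far under the other.
\end{lemma}
\begin{proof}
Put $s'=s-1$, and let $c_0$ be a small absolute constant. All estimates below hold with probability tending to $1$ as $s\to\infty$, by the law of large numbers for the fixed measures $\mu_0,\mu_1$. In particular $\sum_iX_i^2=O(s)$, so $\|z\|\le1/2$ when $c$ is small.

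\emph{Case $\Delta\ge c_0\eps_2$.} Take $N=\lfloor3s'/2\rfloor$, $z_0=0$ and $\eta=4\eps_2/\sqrt{s'}$. Since $4/\pi^2>1/3$, under $\mu_0$ at most $s'$ of the $z_i$ are nonzero. So $H(z)$ is $s$-sparse. Under $\mu_1$, every $|z_i|\ge\eta/2$, so \eqref{eq:dist} is at least $0.95\sqrt{N-s'}\,\eta/2>\eps_2$.

\emph{Case $\Delta<c_0\eps_2$.} Let $\beta=25\Delta$, and choose $a=\Theta(\eps_2)$ with
\[
a\sinc(\sqrt2a)=\tfrac12(\eps_1+\eps_2)+\tfrac34\beta .
\]
Take $N=2s'$ and $z_i=(a+\beta X_i)/\sqrt{s'}$. Then $\|z\|=\sqrt2a+O(\beta)$, so $\sinc\|z\|=\sinc(\sqrt2a)+O(a\beta)$.

By symmetry, at most $s'+o(s)$ of the $X_i$ are positive and at most $s'+o(s)$ are negative. The sum of the $s'$ smallest $X_i$ therefore differs from $\sum_i\min(X_i,0)$ by $o(s)$ terms. By Cauchy--Schwarz, those terms total $o(s)$. Thus
\[
\tail_{s'}(z)^2=\min_{|I|=s'}\frac1{s'}\sum_{i\in I}(a+\beta X_i)^2=a^2-2a\beta\big(\E|X|+o(1)\big)+O(\beta^2),
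\]
and \eqref{eq:dist} equals
\[
\tfrac12(\eps_1+\eps_2)+\beta\big(\tfrac34-\E|X|+o(1)+O(a^2+\beta/a)\big).
\]
For small $c,c_0$ and large $s_0$, the error terms total at most $0.02$. By Lemma~\ref{lem:grid}, the distance exceeds $\eps_2$ under $\mu_0$ and is below $\eps_1$ under $\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}, first two terms]
By Lemma~\ref{lem:inst}, the averages of $p$ under the two product measures differ by at least $1/4$. Change the measure one coordinate at a time. At each change, apply Lemma~\ref{lem:grid} with $Y=\ln s$, using the bound of Lemma~\ref{lem:grow} at $y=\eta\ln s<1$. This gives
\[
\tfrac14\le O(s^{1-\pi})\exp\big(\min\{4C\eta\ln s,\ e^8CD\eta^2\ln^2s\}\big).
\]
For large $s$, the minimum is therefore at least $\ln s$. Hence $C\ge1/(4\eta)$ and $C\ge e^{-8}/(D\eta^2\ln s)$, where $\eta=O(\Delta/\sqrt s)$.
\end{proof}

\subsection{The price of forward evolution}
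The instances below are of the type used in~\cite{ELZ,ACC,KK}. Averaging over a Cauchy-distributed energy turns the queries into absorbing operations. The analysis then resembles that of search with a faulty oracle~\cite{RS}, and it handles arbitrarily long queries.

\begin{proof}[Proof of Theorem~\ref{thm:low}, third term]
Let $N$ be a power of two with $1/(128\gamma)<N\le1/(64\gamma)$. Split the computational basis at random into $2N$ equal parts, with projectors $P_{j,\pm}$. By Hoeffding's inequality for sampling without replacement, we can fix a split for which all their non-identity Pauli coefficients are $O(\sqrt n\,2^{-n/2})$. Put $P_j=P_{j,+}+P_{j,-}$ and
\[
H_0=\eps_1\sum_j(P_{j,+}-P_{j,-}),\qquad H_{j,h}=H_0+h(P_j-I/N).
\]
Since $\|H_0\|_2=\eps_1$, the Hamiltonian $H_0$ is close to sparse. For $h\in[1/4,1/2]$, we have $\|H_{j,h}\|\le1$ and $\|H_{j,h}\|_2^2\ge\eps_1^2+1/(32N)\ge\eps_2^2+\gamma$. For large $n$, any $s$ squared coefficients sum to less than $\gamma$, so $H_{j,h}$ is far from sparse.

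Fix $j$, and purify the tester by recording its outcomes in a history register. Absorb $H_0$ into the known gates. Drop the identity term, which only gives each history a phase. Query $k$ is then $e^{-ihP_j\otimes T_k}$, where the duration $T_k\succeq0$ is diagonal on the history register.

The final state $\psi(h)$ is a finite sum of fixed vectors multiplied by factors $e^{-ih\omega}$ with $\omega\ge0$. For $h$ with the standard Cauchy distribution, $\E e^{-ih\omega}=e^{-\omega}$. Hence $\E\psi(h)=\psi(-i)$. At $h=-i$, query $k$ becomes $I-A_k$, where $A_k=P_j\otimes(I-e^{-T_k})$ satisfies $0\preceq A_k\preceq I$.

Let $u_k$ be the state before query $k$ at $h=0$, and let $u_k-d_k$ be the corresponding vector at $h=-i$. The query replaces $d_k$ by $(I-A_k)d_k+A_ku_k$. Convexity in each eigenspace of $A_k$ gives
\[
\|d_{k+1}\|^2\le\|d_k\|^2-\langle d_k,A_kd_k\rangle+\langle u_k,A_ku_k\rangle .
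\]
Since $d_1=0$, we get $\sum_k\langle d_k,A_kd_k\rangle\le S_j:=\sum_k\langle u_k,A_ku_k\rangle$. Query $k$ changes $\langle u_k,d_k\rangle$ by $\langle u_k,A_k(u_k-d_k)\rangle$. By Cauchy--Schwarz, the final inner product has modulus at most $2S_j$. Therefore
\[
\E\|\psi(h)-\psi(0)\|^2=2\operatorname{Re}\langle\psi(0),\psi(0)-\psi(-i)\rangle\le4S_j .
\]
The tester distinguishes $h=0$ from every $h\in[1/4,1/2]$, and this interval has constant Cauchy probability. So $S_j=\Omega(1)$ for every $j$. On the other hand, the $u_k$ do not depend on $j$, and $\sum_jP_j=I$. Thus $\sum_jS_j$ is the expectation of $\sum_k(1-e^{-t_k})$ on input $H_0$, which is at most $C$. We conclude that $C=\Omega(N)=\Omega(1/\gamma)$.
\end{proof}

\end{document}
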